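# Safety in Numbers: The Price of Untrackable Everlasting Privacy for All Linear Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who privately reports the same value forever must reuse randomness, and reused randomness lets an observer link the reports. Naor and Vexler (FORC 2020) defined *untrackability* to measure this risk and asked how it trades off against everlasting privacy and accuracy.

We answer this question for every set of linear queries. The number of users needed is determined by a weighted factorization of the query matrix, up to logarithmic factors and a factor of two in the accuracy. Privacy alone pays for the $\ell_\infty$ norm of the weights. Approximate untrackability with small $\delta$ pays for their $\ell_2$ norm, and pure untrackability pays for their $\ell_1$ norm. The characterization of $(\gamma,\delta)$-untrackability holds for all $\gamma\le1$ and $\delta>0$, and for every fixed $0<\gamma\le1$ when $\delta=0$. The lower bounds allow arbitrary state updates and arbitrary aggregators.

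Preventing tracking therefore changes the rate of estimation. For histograms over a large domain, with $n$ users and no public randomness, the optimal error rises from $n^{-1/2}$ to $n^{-1/3}$ under approximate untrackability, and to $n^{-1/4}$ under pure untrackability.

## 1 Introduction

A secret that is used every day can become a signature. Suppose a phone vendor asks its customers each morning which search engine they use. Fresh noise in each answer would average out, so each phone randomizes its value once and derives every later report from the stored result. The value then stays private forever. But Alice's stored result differs from Bob's, even if they use the same search engine. Someone who holds a few reports sent from a hotel and a few sent from Alice's apartment can test whether they came from one phone.

Naor and Vexler [NV20] call a mechanism $(\gamma,\delta)$-untrackable for $k$ reports if this test is hard in the sense of differential privacy. They give one mechanism for single bits and one for histograms. The latter needs $\widetilde O(k^2/(\delta\alpha^2\varepsilon^2))$ users for accuracy $\alpha$ and privacy $\varepsilon$, so it cannot make $\delta$ negligible. Their main open problem is to derive lower bounds on tracking from accuracy and everlasting privacy. They also ask whether better mechanisms exist, and whether it helps to update the state.

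The vendor can always hide the state under more fresh noise and make up for it with more users. We determine how many more.

### 1.1 Our Contributions

Approximate the matrix $W$ of queries entrywise by $R\,\mathrm{diag}(\sqrt\kappa)\,A$, where the rows of $R$ and the columns of $A$ have length at most one. Let $\Gamma_p(W,\alpha)$ be the least $\ell_p$ norm of the weights $\kappa$ that achieves error $\alpha$.

**Theorem 1.1 (informal).** *Fix $0<\gamma\le1$. To answer $W$ with accuracy $\alpha$ and $\varepsilon$-everlasting privacy, the number of users needed is, up to logarithmic factors, $1/(\alpha^2\varepsilon^2)$ times the following.*

| Queries | Tracking allowed | Untrackable, negligible $\delta$ | Untrackable, $\delta=0$ |
|---|---|---|---|
| Any $W$ | $\Gamma_\infty$ | $k\,\Gamma_2$ | $k\,\Gamma_1$ |
| Histogram on $D$ values | $1$ | $k\min\{\sqrt D,1/\alpha\}$ | $k\min\{D,1/\alpha^2\}$ |
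| Means of $d$ bits | $d$ | $k\,d^{3/2}$ | $k\,d^2$ |

The characterization with tracking allowed is due to Edmonds, Nikolov and Ullman [ENU20]. The last two columns are our contribution. The formal statement, Theorem 3.3, also gives the dependence on $\gamma$ and $\delta$. For $\delta=0$ it leaves a gap of a factor $1/\gamma$.

The lower bounds come from a structural theorem in Section 4: the distributions of a single report, over all private values, lie in a small ellipsoid. Sections 5 and 6 give matching mechanisms. These keep a permanent state, so updating the state gains essentially nothing against an observer who may see any $k$ reports.

In Section 7 we treat histograms over a large domain. Up to logarithmic factors, the optimal error is:

1. $(k/(\gamma\varepsilon^2n))^{1/3}$ for negligible $\delta>0$;
2. $(k/(\varepsilon^2n))^{1/4}$ for $\delta=0$ and fixed $\gamma$.

A public random seed improves the two exponents to $2/5$ and $1/3$, and no further.

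## 2 Preliminaries

### 2.1 Differential Privacy

Distributions $P,P'$ are *$(\gamma,\delta)$-close* if $P(E)\le e^\gamma P'(E)+\delta$ and $P'(E)\le e^\gamma P(E)+\delta$ for all events $E$. Closeness survives post-processing. Under independent products the parameters add up, which is called basic composition [DR14]. A randomized map is *$\varepsilon$-private* if its output laws on any two inputs are $(\varepsilon,0)$-close.

Throughout, $k\ge2$, $0<\varepsilon\le1$ and $0\le\gamma,\delta\le1$. The letters $c,C$ denote positive absolute constants that may change between lines. Unmarked norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. We use the Hoeffding and Bernstein inequalities for sums of independent subgaussian, subexponential and bounded variables [Ver18, Chapter 2].

### 2.2 Background

Stored randomness is used in RAPPOR [EPK14] and in the telemetry system of [DKY17]. Carey et al. [CDE+23] study the related risk of re-identifying users from randomized profiles. The lower bounds on untrackability in [NV20] concern particular mechanisms, and we know of no published bound that covers all mechanisms.

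**Factorization Mechanisms:** The work closest to ours in form is [ENU20]. It characterizes one-round locally private linear queries by the approximate $\gamma_2$ norm, which is $\sqrt{\Gamma_\infty}$ up to shifting each query by a constant. Nikolov and Tang [NT23] describe optimal noise by an enclosing ellipsoid and dualize to distributions on the inputs. We use the same duality, with new constraints on the ellipsoid.

**Estimation under Local Constraints:** Trace and Frobenius norms of a matrix attached to a channel govern the learning and testing bounds of Acharya, Canonne and Tyagi [ACT20]. Passing from two-point tests to linear estimators is an idea of Donoho and Liu [DL91], used for local privacy in [RS20]. Encoding a unit vector in a bounded tilt of a fixed distribution follows Duchi, Jordan and Wainwright [DJW18]. Our tilt is a classical Riesz product.

## 3 Stateful Mechanisms and Weighted Factorizations

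### 3.1 Definitions

Each user holds a value $u$ in a finite set $U$. A *mechanism* maps $u$ to a random infinite stream of reports $X_1,X_2,\dots$ over a finite alphabet. It may keep and update any state and may depend on the round number. All users run it with independent coins. A *permanent state* mechanism draws a state $\theta$ once, and its reports are i.i.d. with a law depending only on $\theta$.

A *workload* $W$ is a finite set of queries $w:U\to\mathbb R$, which we also view as the rows of a matrix.

**Definition 3.1.** A mechanism is:

1. *$\varepsilon$-everlasting private* if $u\mapsto(X_1,\dots,X_T)$ is $\varepsilon$-private for every $T$.
2. *$(\gamma,\delta)$-untrackable for $k$ reports* if, for every $u$, any $k$ distinct rounds and any subset $J$ of them, the following two laws are $(\gamma,\delta)$-close. Under $P_{\rm one}$, all $k$ reports come from one run on $u$. Under $P_{\rm two}$, the reports in $J$ come from one run on $u$ and the rest from an independent run on $u$.
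3. *$\alpha$-accurate for $W$ with $n$ users* if every round has an aggregator with the following guarantee. For any distribution $p$ on $U$, given that round's reports from $n$ users with values drawn i.i.d. from $p$, it estimates all the $\langle w,p\rangle$ to within $\alpha$ with probability at least $2/3$.

Let $n^*$ be the least $n\ge0$ for which some mechanism has all three properties.

**Definition 3.2.** An *$\alpha$-factorization* of $W$ consists of weights $\kappa\in\mathbb R_{\ge0}^d$, vectors $r_w,a_u$ in the unit ball of $\mathbb R^d$, and numbers $c_w$, such that
$$\Big|w(u)-c_w-\sum_j\sqrt{\kappa_j}\,r_{w,j}\,a_{u,j}\Big|\le\alpha\qquad\text{for all }w,u.$$
The dimension $d$ is arbitrary. For a norm $N$, let $\Gamma_N(W,\alpha)$ be the infimum of $N(\kappa)$ over all $\alpha$-factorizations. We write $\Gamma_p$ when $N$ is the $\ell_p$ norm.

### 3.2 The Characterization

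For $\delta>0$, put
$$\beta_2=\frac\gamma k,\qquad\beta_\infty=\delta+\frac{\sqrt\delta}k,$$
$$N(\kappa)=\min\{\Lambda:\ \kappa=\kappa'+\kappa'',\ \ \kappa',\kappa''\ge0,\ \ \|\kappa'\|_2\le\Lambda\beta_2,\ \ \|\kappa''\|_\infty\le\Lambda\beta_\infty\}.$$
This function is homogeneous, subadditive, monotone and invariant under permutations.

**Theorem 3.3 (Main theorem).** *Let $W$ be any workload and let $\alpha>0$. If $\delta>0$, then*
$$c\,\frac{\Gamma_N(W,\alpha)}{\alpha^2\varepsilon^2}\ \le\ n^*\ \le\ C\,\frac{\Gamma_N(W,\alpha/2)}{\alpha^2\varepsilon^2}\,\log\frac2\delta\,\log(2|W|).$$
*If $\delta=0$ and $\gamma>0$, then*
$$c\,\frac{k\,\Gamma_1(W,\alpha)}{\gamma\,\alpha^2\varepsilon^2}\ \le\ n^*\ \le\ C\,\frac{k\,\Gamma_1(W,\alpha/2)}{\gamma^2\alpha^2\varepsilon^2}\,\log(2|W|).$$
*The upper bounds are attained by permanent state mechanisms.*

One may assume $d\le|U|$. Indeed, restricting $\mathrm{diag}(\sqrt\kappa)$ to the span of the $a_u$ and taking a singular value decomposition increases none of the sorted weights. Hence $\Gamma_N$ is within a factor of two of $(k/\gamma)\Gamma_2$ once $\beta_\infty\sqrt{|U|}\le\beta_2$. At $\delta=1$, where tracking is unrestricted, $\Gamma_N=\Theta(\Gamma_\infty)$.

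### 3.3 Discussion

The definition in [NV20] writes the two-user probability of an event through its two projections. We use the probability of the event under $P_{\rm two}$, as their composition proof and their histogram analysis do.

We also let the observer see *any* $k$ reports. For permanent state mechanisms, which include those analyzed in [NV20], this is the same as seeing the first $k$. For other mechanisms it is a stronger requirement, and our lower bounds use it. Protecting only the first $k$ reports would be too weak. A user who cycles through $k$ independent stored reports protects them perfectly, yet sends identical reports in rounds $1$ and $k+1$.

The upper bounds also hold for the empirical averages of any fixed dataset. The lower bounds extend to fixed datasets and to approximate everlasting privacy, under the mild conditions given in Appendix A.5.

## 4 The Geometry of a Single Report

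We first remove the state updates.

**Lemma 4.1.** *Take an $\varepsilon$-everlasting private mechanism that is $(\gamma,\delta)$-untrackable for $k$ reports, and an infinite set of rounds. There is a permanent state mechanism with an $\varepsilon$-private state and the same untrackability, whose single-report laws $(q_u)_{u\in U}$ are a limit point of the original single-report laws in those rounds.*

Fix any value $u_0$ and put $q=q_{u_0}$. Let $H$ be the space of mean-zero functions in $L^2(q)$, and let
$$g_u=q_u/q-1\in H.$$
These vectors describe everything that one report says about the value.

**Theorem 4.2 (Ellipsoid theorem).** *Suppose a permanent state mechanism has an $\varepsilon$-private state and is $(\gamma,\delta)$-untrackable for $k$ reports. There are an orthonormal basis $(\varphi_j)$ of $H$, weights $\kappa_j\ge0$ and vectors $a_u$ of length at most one such that*
$$g_u=\varepsilon\sum_j\sqrt{\kappa_j}\,a_{u,j}\,\varphi_j\qquad\text{for all }u.$$
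*The weights satisfy $N(\kappa)\le C$ if $\delta>0$, and $\|\kappa\|_1\le C\gamma/k$ if $\delta=0$.*

The idea is as follows. In every direction where the value moves the report, privacy forces the stored randomness to move it about $1/\varepsilon$ times as much. Two reports of one user are then correlated in that direction, by about $\kappa_j$. A tracker can add up the evidence from all directions. On typical reports the contributions have nearly random signs, which gives the $\ell_2$ norm. On worst-case reports they align, which gives the $\ell_1$ norm. The main difficulty is that for $\delta>0$ a mechanism may put its signal in rare events. We handle this by clipping the tracker's statistic at every scale.

Accuracy supplies the remaining factor of the factorization.

**Lemma 4.3.** *If the original mechanism is $\alpha$-accurate for $W$ with $n$ users, then each $w\in W$ has a number $c_w$ and a vector $\psi_w\in H$ with $\|\psi_w\|\le8\alpha\sqrt n$ such that $|w(u)-c_w-\langle\psi_w,g_u\rangle|\le\alpha$ for all $u$.*

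Together, these results give an $\alpha$-factorization of $W$ with weights $64\alpha^2\varepsilon^2n\,\kappa$. Both lower bounds of Theorem 3.3 follow. The proofs are in Appendix A.

## 5 Weighted Noisy Copy

Fix an $(\alpha/2)$-factorization. We say that a mechanism *has variance $V$* if each $w$ has a function $\psi_w$ of one report such that, for all $u$,
$$\mathbb E_u\psi_w=\sum_j\sqrt{\kappa_j}\,r_{w,j}a_{u,j},\qquad\mathbb E_u\psi_w^2\le V.$$

**Lemma 5.1.** *A mechanism with variance $V$ is $\alpha$-accurate with at most $CV\log(2|W|)/\alpha^2$ users, with success probability $9/10$. The same holds on every fixed dataset.*

All our mechanisms store the same kind of state. With $\mathrm i=\sqrt{-1}$, let
$$f_a(y)=\operatorname{Im}\prod_{j=1}^d(1+\mathrm i\,a_jy_j),\qquad\varepsilon_0=\varepsilon/8.$$
A user with value $u$ draws $\theta\in\{\pm1\}^d$ with probability $2^{-d}(1+\varepsilon_0f_{a_u}(\theta))$.

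The polynomial $f_a$ is multilinear and odd, its linear part is $\langle a,y\rangle$, and $|f_a|\le\sqrt e$ on the cube. So this is a distribution, its density relative to the uniform distribution lies in $[1-\varepsilon/4,1+\varepsilon/4]$, and $\mathbb E_u\theta=\varepsilon_0a_u$. In particular, $\theta$ is $\varepsilon$-private. To sample it, draw a uniform $\theta$ and negate it with probability $(1-\varepsilon_0f_{a_u}(\theta))/2$.

Our reports depend on $u$ only through $\theta$, so every mechanism below is $\varepsilon$-everlasting private.

For $\gamma,\delta>0$, the *Weighted Noisy Copy* mechanism sets
$$L=\frac{C_0\,k\|\kappa\|_2\log(2/\delta)}\gamma,\qquad\lambda_j=\sqrt{\kappa_j/L},$$
where $C_0$ is a large constant. In each round it reports $\theta$ after flipping each bit $j$ independently with probability $(1-\lambda_j)/2$. This is the two-layer design of RAPPOR, with the state and the flip probabilities chosen from the factorization.

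### 5.1 Accuracy and Trackability

**Theorem 5.2.** *Weighted Noisy Copy is $(\gamma,\delta)$-untrackable for $k$ reports and has variance $C\|\kappa\|_2\log(2/\delta)/(\beta_2\varepsilon^2)$.*

When $\delta$ is not small, it can be cheaper to reveal $\theta$ itself, but rarely.

**Lemma 5.3.** *For $\delta>0$, there is a permanent state mechanism that reports either $\theta$ or a blank $\bot$, is $(0,\delta)$-untrackable for $k$ reports, and has variance $C\|\kappa\|_\infty/(\beta_\infty\varepsilon^2)$.*

The proofs are in Appendix B.

### 5.2 Parameter Selection

Let $\Lambda=N(\kappa)$, attained by $\kappa=\kappa'+\kappa''$. On the coordinates where $\kappa'_j>\kappa''_j$, the weights have $\ell_2$ norm at most $2\Lambda\beta_2$, and we run Weighted Noisy Copy. On the other coordinates the weights are at most $2\Lambda\beta_\infty$, and we run the mechanism of Lemma 5.3. An empty part is omitted.

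Run the two parts independently, each with $\varepsilon/2$ and $\delta/2$, and add their estimators. By composition, the result is $\varepsilon$-everlasting private and $(\gamma,\delta)$-untrackable. Its variance is $C\Lambda\log(2/\delta)/\varepsilon^2$. Lemma 5.1 now gives the first upper bound of Theorem 3.3.

## 6 Report Among Decoys

Pure untrackability must hold even for very unlikely streams. We achieve it by adding a kind of user who can account for every stream.

Put $\pi_j=\kappa_j/\|\kappa\|_1$, $s=1/(4k)$ and $b=\gamma/4$. At initialization, a user privately becomes *real* with probability $b$ and a *decoy* otherwise. In each round:

- A real user sends $(j,\theta_j)$ with probability $s\pi_j$ for each $j$, and $\bot$ with probability $1-s$.
- A decoy sends each of $(j,+1)$ and $(j,-1)$ with probability $s\pi_j$ for each $j$, and $\bot$ with probability $1-2s$.

### 6.1 Accuracy and Trackability

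**Theorem 6.1.** *Report Among Decoys is $(\gamma,0)$-untrackable for $k$ reports and has variance $Ck\|\kappa\|_1/(\gamma^2\varepsilon^2)$.*

The proof is in Appendix C. With Lemma 5.1, it completes the proof of Theorem 3.3.

## 7 Histograms and Means

The histogram workload consists of the indicators of the $D$ values. The mean workload consists of the $d$ coordinate functions on $U=\{\pm1\}^d$. Write $\mathbf 1_m$ for the all-ones vector of length $m$.

**Theorem 7.1.** *Let $\alpha\le1/12$ and $D,d\ge2$. Let $\mathcal N$ be either $N$ or the $\ell_1$ norm. For histograms, with $M=\min\{D,\lceil\alpha^{-2}\rceil\}$,*
$$c\,\mathcal N(\mathbf 1_M)\le\Gamma_{\mathcal N}(W,\alpha)\le C\,\mathcal N(\mathbf 1_M)\log D.$$
*For means, $\Gamma_{\mathcal N}(W,\alpha)=\Theta(d\,\mathcal N(\mathbf 1_d))$. Moreover, $N(\mathbf 1_m)=(\beta_2/\sqrt m+\beta_\infty)^{-1}$.*

Thus, up to factors polynomial in $\log D$ and, when $\delta>0$, in $\log(2/\delta)$, histograms need
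$$n^*\approx\frac1{\alpha^2\varepsilon^2}\min\Big\{\frac{k\sqrt M}\gamma,\ \frac k{\sqrt\delta},\ \frac1\delta\Big\}\quad(\delta>0),\qquad n^*\approx\frac{kM}{\alpha^2\varepsilon^2}\quad(\delta=0,\ \gamma\text{ fixed}).\tag{7.1}$$

Now suppose that a public seed, independent of the data, selects the mechanism and the aggregators. Privacy and untrackability must hold for every seed, while accuracy holds with probability $2/3$ over the seed and everything else.

**Theorem 7.2.** *With a public seed and $\alpha$ below an absolute constant, (7.1) holds with $M=\min\{D,\lceil1/\alpha\rceil\}$.*

Solving for $\alpha$ gives the rates in Section 1.1. Both proofs are in Appendix D.

## 8 Conclusions and Open Problems

With privacy alone, the aggregator pays for the most expensive direction in a factorization. With untrackability it pays for all the directions together, because a tracker can combine them.

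Several questions remain. What is the exact dependence on small $\gamma$ when $\delta=0$? What happens for $\gamma$ much larger than one? Is there a characterization of all workloads in the presence of a public seed? Finally, our mechanisms are efficient once a factorization is given, but we do not know how to find a near-optimal factorization efficiently for a general workload.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

Choose rounds $t_1<t_2<\cdots$ from the given set so that, for each $u$, the law of $X_{t_i}$ converges to some $q_u$. Let $\theta_T$ be the empirical distribution of $X_{t_1},\dots,X_{t_T}$. It lies in a compact simplex. So along a subsequence of $T$, its law on each input $u$ converges weakly to some $P_u$. The new mechanism draws $\theta\sim P_u$ and reports independent samples from $\theta$. One report has law $\lim\mathbb E_u\theta_T=q_u$.

For continuous $\phi\ge0$, privacy gives $\mathbb E_u\phi(\theta_T)\le e^\varepsilon\mathbb E_{u'}\phi(\theta_T)$. In the limit, $P_u\le e^\varepsilon P_{u'}$.

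A sample from $\theta_T$ is the report in a uniformly random round among $t_1,\dots,t_T$. When $k$ such rounds are drawn independently, they are distinct except with probability $k^2/T$. Hence the one-user and two-user laws obtained from $\theta_T$ are $(\gamma,\delta+k^2/T)$-close. Their point probabilities are expectations of polynomials in $\theta_T$, or products of two such expectations. So they converge, and the limits are $(\gamma,\delta)$-close. ∎

### A.2 Proof of Theorem 4.2 for $\delta=0$

In this subsection and the next, all users have value $u_0$. Let $P_u$ be the law of the state on input $u$, and put $F_u=dP_u/dP_{u_0}-1$. Then
$$|F_u|\le2\varepsilon,\qquad\mathbb EF_u=0,\qquad g_u(x)=\mathbb E[F_u(\theta)\mid X=x].$$
A *block* is a sequence of $m=\lfloor k/2\rfloor\ge k/3$ reports. Here $P_{\rm one}$ and $P_{\rm two}$ denote the laws of two blocks from one user and from two users. They are $(\gamma,\delta)$-close.

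For $\varphi\in H$, put $\bar\varphi(\theta)=\mathbb E[\varphi(X)\mid\theta]$. Diagonalize the quadratic form $\mathbb E\bar\varphi^2$. This gives an orthonormal basis $(\varphi_j)$ such that the $\bar\varphi_j$ are orthogonal. Put $\kappa_j=\mathbb E\bar\varphi_j^2$. Since $\langle g_u,\varphi_j\rangle=\mathbb E[F_u\bar\varphi_j]$, Bessel's inequality gives
$$g_u=2\varepsilon\sum_j\sqrt{\kappa_j}\,a_{u,j}\varphi_j\quad\text{with }\|a_u\|\le1.$$
It remains to bound $\sum_j\kappa_j$.

For a block $x$, let $Y_j(x)=\sum_{t\le m}\varphi_j(x_t)$. These functions have mean zero and are mutually orthogonal. Untrackability gives
$$2\,\mathbb EY_j^2=\mathbb E_{\rm two}(Y_j(x)-Y_j(y))^2\le e^\gamma\,\mathbb E_{\rm one}(Y_j(x)-Y_j(y))^2\le2em.$$

Let $\mathcal T$ be the operator on $L^2$ of a block with kernel $P_{\rm one}(x,y)/P_{\rm two}(x,y)-1$. Its quadratic form is $\langle Y,\mathcal TY\rangle=\operatorname{Var}(\mathbb E[Y\mid\theta])$, so it is positive semidefinite. Its trace is the average of the kernel on the diagonal, which is at most $e^\gamma-1\le2\gamma$. Therefore
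$$2\gamma\ge\sum_j\frac{\langle Y_j,\mathcal TY_j\rangle}{\mathbb EY_j^2}\ge\sum_j\frac{m^2\kappa_j}{em}.$$
The weights $4\kappa$ satisfy the theorem. ∎

### A.3 Proof of Theorem 4.2 for $\delta>0$

The following lemma contains the tracking attack.

**Lemma A.1.** *Let $z$ map reports into a Euclidean unit ball, with $\mathbb Ez(X)=0$. Put $h(\theta)=\mathbb E[z(X)\mid\theta]$ and $\Sigma=\mathbb E\,zz^\top$. Then*
$$\mathbb E\|h\|\le\tfrac12\mathbb E\|z\|^2+C\big(\sqrt{\beta_2\|\Sigma\|_F}+\beta_\infty\big).$$

*Proof.* Fix $\tau\ge128$ and write $[v]=\tau v/\max\{\tau,\|v\|\}$. For blocks $x,x'$, define
$$Z(x,x')=\sum_{t\le m}\big(z(x_t)-z(x'_t)\big),\qquad Y=[Z].$$
Put $\eta^2=\gamma m\|\Sigma\|_F$.

*Step 1: the covariance of $Y$.* The measure $(P_{\rm two}-e^\gamma P_{\rm one})_+$ has mass at most $\delta$. Also $\|Y\|\le\tau$ and $YY^\top\preceq ZZ^\top$, and
$$\mathbb E_{\rm one}ZZ^\top=2m\,\mathbb E\operatorname{Cov}(z\mid\theta)\preceq2m\Sigma.$$
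The Frobenius norm is monotone on positive semidefinite matrices, so
$$\|\mathbb E_{\rm two}YY^\top\|_F\le2em\|\Sigma\|_F+\delta\tau^2.\tag{A.1}$$

*Step 2: the test.* Draw two independent pairs of blocks, $(x,y)$ and $(x',y')$, and let $T=\langle Y(x,x'),Y(y,y')\rangle$.

If both pairs come from $P_{\rm two}$, the two vectors are i.i.d., and they are symmetric because $Y(x',x)=-Y(x,x')$. So $\mathbb E_{\rm two}T=0$ and $\mathbb E_{\rm two}T^2=\|\mathbb E_{\rm two}YY^\top\|_F^2$.

If both pairs come from $P_{\rm one}$, with independent states $\theta,\theta'$, then $\mathbb E_{\rm one}T=\mathbb E\|\bar Y\|^2$, where $\bar Y=\mathbb E[Y(x,x')\mid\theta,\theta']$.

By basic composition the two experiments are $(2\gamma,2\delta)$-close. Apply this to the positive and negative parts of $T$, which are at most $\tau^2$, and then use (A.1):
$$\mathbb E\|\bar Y\|^2\le(e^{2\gamma}-1)\,\mathbb E_{\rm two}|T|+4\delta\tau^2\le C(\eta^2+\delta\tau^2).\tag{A.2}$$

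*Step 3: the effect of clipping.* Condition on $\theta,\theta'$ and let $Z=Z(x,x')$. Its conditional mean is $\bar Z=m(h(\theta)-h(\theta'))$. Put
$$s=\|\bar Z\|\le2m,\qquad\sigma^2=\mathbb E\big[\|Z-\bar Z\|^2\mid\theta,\theta'\big].$$
Call $(\theta,\theta')$ *good* if $\sigma^2\le4s$. This does not depend on $\tau$. We claim that every good pair satisfies
$$\|\bar Y\|\ge\tfrac12\min\{s,\tau\}.\tag{A.3}$$

Suppose $s\le\tau/2$. Then
$$\|Y-Z\|=(\|Z\|-\tau)_+\le(\|Z-\bar Z\|-\tau/2)_+\le\|Z-\bar Z\|^2/(2\tau).$$
So $\|\bar Y-\bar Z\|\le2s/\tau\le s/2$, which gives (A.3).

Suppose instead that $s>\tau/2\ge64$. With $B=\max\{\tau,\|Z\|\}$ and $B'=\max\{\tau,s\}$,
$$\frac ZB-\frac{\bar Z}{B'}=\frac{Z-\bar Z}{B'}+\frac ZB\cdot\frac{B'-B}{B'}.$$
Since $|B'-B|\le\|Z-\bar Z\|$, we get $\|Y-[\bar Z]\|\le2\tau\|Z-\bar Z\|/B'$. Now $\tau/B'=\min\{s,\tau\}/s$, so
$$\|\bar Y-[\bar Z]\|\le\frac{2\sigma}s\min\{s,\tau\}\le\frac4{\sqrt s}\min\{s,\tau\}\le\tfrac12\min\{s,\tau\}.$$
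As $\|[\bar Z]\|=\min\{s,\tau\}$, this again gives (A.3).

*Step 4: summing over scales.* Let $S=s$ on good pairs and $S=0$ otherwise. By (A.2) and (A.3), for every $\tau\ge128$,
$$\mathbb E\min\{S,\tau\}^2\le C(\eta^2+\delta\tau^2),\qquad\text{and hence}\qquad\Pr[S>\tau]\le C(\eta^2/\tau^2+\delta).$$
Take $\tau_0=\max\{128,\eta\}$. Since $S\le2m$,
$$\mathbb ES=\mathbb E\min\{S,\tau_0\}+\int_{\tau_0}^\infty\Pr[S>\tau]\,d\tau\le C(\eta+\sqrt\delta+\delta m).$$
Finally, $s\le S+\sigma^2/4$ and $\mathbb E\sigma^2\le2m\,\mathbb E\|z\|^2$. Jensen's inequality and $\mathbb Eh=0$ give $\mathbb Es\ge m\,\mathbb E\|h\|$. Dividing by $m$ proves the lemma. ∎

We now construct the ellipsoid. Consider the compact convex set of operators on $H$
$$\mathcal K=\{K'+\beta_\infty I:\ K'\succeq0,\ \|K'\|_F\le\beta_2\}.$$
It suffices to find $K\in\mathcal K$ with $\langle g_u,K^{-1}g_u\rangle\le C\varepsilon^2$ for all $u$. We can then take $(\varphi_j)$ to be its eigenvectors and $\kappa$ to be $C$ times its eigenvalues.

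The function $\sum_u\pi_u\langle g_u,K^{-1}g_u\rangle$ is continuous and convex in $K$, and linear in the distribution $\pi$. By the minimax theorem, it suffices to make it at most $C\varepsilon^2$ for each fixed $\pi$.

Fix $\pi$. The vector $F(\theta)=(\sqrt{\pi_u}F_u(\theta)/(2\varepsilon))_u$ has mean zero and length at most one. So does $\widehat F(x)=\mathbb E[F\mid X=x]$. Rotate $\mathbb R^U$ so that $\mathbb E\widehat F\widehat F^\top$ is diagonal, with entries $\lambda_i$. The nonzero $\lambda_i$ are also the nonzero eigenvalues of the operator
$$G_\pi=\frac1{4\varepsilon^2}\sum_u\pi_u\,g_u\otimes g_u\quad\text{on }H.$$

For any $\omega_i\in[0,1]$, put $z_i=\omega_i\widehat F_i$ and $\Phi=\sum_i\omega_i\lambda_i$. Then
$$\mathbb E\|z\|^2\le\Phi=\mathbb E\langle\widehat F,z\rangle=\mathbb E\langle F,h\rangle\le\mathbb E\|h\|.$$
Lemma A.1 therefore gives
$$\Phi\le C\Big(\sqrt{\beta_2}\,\Big(\sum_i\omega_i^4\lambda_i^2\Big)^{1/4}+\beta_\infty\Big).\tag{A.4}$$

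If $\beta_2=0$, take all $\omega_i=1$. Then $\sum_i\lambda_i\le C\beta_\infty$, and $K=\beta_\infty I$ works.

Otherwise, put $t=\beta_\infty^3/\beta_2^2$ and $\omega_i=\min\{1,(t/\lambda_i)^{1/3}\}$. Since $\omega_i^3\lambda_i\le t$, the sum in (A.4) is at most $t\Phi$. Thus $\Phi\le C(\beta_\infty^{3/4}\Phi^{1/4}+\beta_\infty)$, so $\Phi\le C_1\beta_\infty$ for an absolute constant $C_1$. It follows that
$$\sum_{\lambda_i\le t}\lambda_i\le C_1\beta_\infty,\qquad\sum_{\lambda_i>t}\lambda_i^{2/3}\le C_1\beta_2^{2/3}.$$
Let $K'$ share the eigenvectors of $G_\pi$, with eigenvalue $\beta_2^{2/3}\lambda_i^{1/3}/\sqrt{C_1}$ where $\lambda_i>t$ and zero elsewhere. Then $\|K'\|_F\le\beta_2$. For $K=K'+\beta_\infty I$,
$$\sum_u\pi_u\langle g_u,K^{-1}g_u\rangle=4\varepsilon^2\operatorname{tr}(K^{-1}G_\pi)\le4\varepsilon^2\big(C_1+C_1^{3/2}\big).\qquad∎$$

### A.4 Proof of Lemma 4.3

Write $g_y=\sum_uy_ug_u$ and $q_p=\sum_up_uq_u$. For distributions $p,p'$, privacy gives $q_{p'}\ge q/e$. So $\mathrm{KL}(q_p\|q_{p'})\le\chi^2(q_p\|q_{p'})\le e\|g_{p-p'}\|^2$. By Pinsker's inequality,
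$$\mathrm{TV}(q_p^{\otimes n},q_{p'}^{\otimes n})\le\sqrt{en/2}\,\|g_{p-p'}\|.\tag{A.5}$$
If $|\langle w,p-p'\rangle|>2\alpha$, accuracy makes the corresponding distance at least $1/3$ in every round, and hence in the limit.

Every $y$ with zero sum and $\|y\|_1\le2$ is a difference of two distributions. If also $4\sqrt n\|g_y\|\le1$, the right side of (A.5) is below $0.3$, so $|\langle w,y\rangle|\le2\alpha$. By homogeneity, every zero-sum $y$ satisfies
$$|\langle w,y\rangle|\le\alpha\|y\|_1+8\alpha\sqrt n\,\|g_y\|.$$
Extend the functional $(y,g_y)\mapsto\langle w,y\rangle$ to $\mathbb R^U\oplus H$ by the Hahn–Banach theorem. We obtain $\zeta\in\mathbb R^U$ and $\psi_w\in H$, with $\|\zeta\|_\infty\le\alpha$ and $\|\psi_w\|\le8\alpha\sqrt n$, such that $\langle w,y\rangle=\langle\zeta,y\rangle+\langle\psi_w,g_y\rangle$ for all zero-sum $y$. Hence $w(u)-\zeta_u-\langle\psi_w,g_u\rangle$ does not depend on $u$. Call it $c_w$. ∎

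### A.5 Two Extensions

Either of the following fits in the slack between $0.3$ and $1/3$.

*Approximate privacy.* Suppose everlasting privacy holds only with parameters $(\varepsilon,\delta')$, where $\delta'\le1/(100n)$. The proof of Lemma 4.1, with $0\le\phi\le1$, gives $(\varepsilon,\delta')$-close state laws. Discard the part of $P_u$ singular to $P_{u_0}$ and clip its density to $[e^{-\varepsilon},e^\varepsilon]$. Restore total mass one by shrinking the positive or the negative part of $F_u$. This moves $P_u$ by at most $3\delta'/2$ in total variation and leaves $P_{u_0}$ unchanged. Untrackability was used only at $u_0$, and the distance in (A.5) changes by at most $0.03$. So the lower bounds still hold.

*Fixed datasets.* Suppose the queries take values in $[-1,1]$ and $n\ge100/\alpha^2$. By Chebyshev's inequality, the empirical average of one query is within $\alpha$ of its mean with probability $0.99$. The proof in A.4 tests one query at a time. So it applies to mechanisms that are accurate on fixed datasets, with $2\alpha$ in place of $\alpha$.

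## B Proofs for Section 5

### B.1 Proof of Lemma 5.1

If $V\le\alpha^2/4$, output $c_w$ and use no reports. Otherwise, truncate $\psi_w$ to $[-V/\alpha,V/\alpha]$, average over the users, and add $c_w$. Since $(|t|-B)_+\le t^2/(4B)$, truncation moves each mean by at most $\alpha/4$. By Bernstein's inequality, the average deviates from its mean by more than $\alpha/4$ with probability at most $2e^{-cn\alpha^2/V}$. The factorization contributes a further error of $\alpha/2$. A union bound over $W$ finishes the proof, for both i.i.d. and fixed values. ∎

### B.2 Proof of Theorem 5.2

**Variance.** Take $\psi_w(X)=\sqrt L\langle r_w,X\rangle/\varepsilon_0$. It has the required mean because $\mathbb E_uX_j=\lambda_j\varepsilon_0a_{u,j}$. A report has density at most $5/4$ relative to the uniform distribution, so $\mathbb E_u\psi_w^2\le2L/\varepsilon_0^2$.

**The likelihood ratio.** Fix $u$ and write $a=a_u$, $f=f_a$. Put
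$$\rho_j=k\lambda_j^2,\qquad\ell=\log(2/\delta),\qquad\Delta=\ell\|\rho\|_2=\gamma/C_0.$$
Split the $k$ reports into two groups $x$ and $x'$. We compare with a *reference* mechanism in which $\theta$ is uniform, and we denote its probabilities by $\Pr_0$.

In the reference mechanism, the posterior mean of $\theta_j$ given $x$ is $\mu_j=\tanh(S_j\operatorname{artanh}\lambda_j)$, where $S_j$ is the sum of the $j$th bits in $x$. By Bayes' rule,
$$\Pr[x\mid\theta]=\Pr\nolimits_0[x]\prod_j(1+\theta_j\mu_j).$$
Define $\mu'$ from $x'$ in the same way, and put $\mu''_j=(\mu_j+\mu'_j)/(1+\mu_j\mu'_j)$. Then
$$(1+\theta_j\mu_j)(1+\theta_j\mu'_j)=(1+\mu_j\mu'_j)(1+\theta_j\mu''_j).$$
Average over the true law of $\theta$ and use the multilinearity of $f$. With $\Psi=\log(1+\varepsilon_0f)$, this gives
$$\log\frac{P_{\rm one}(x,x')}{P_{\rm two}(x,x')}=\sum_j\log(1+\mu_j\mu'_j)+\Psi(\mu'')-\Psi(\mu)-\Psi(\mu').\tag{B.1}$$

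**A typical event.** Consider the reference mechanism, with either one user or two. The pairs $(\mu_j,\mu'_j)$ are independent across $j$. Each $\mu_j$ is symmetric and satisfies $|\mu_j|\le2\lambda_j|S_j|$. Given $\theta_j$, the sum $S_j$ has at most $k$ independent signs, and its mean is at most $k\lambda_j\le\sqrt k$ in absolute value. Hence $\mu_j$ and $\mu'_j$ have subgaussian norm $O(\sqrt{\rho_j})$, and their product has subexponential norm $O(\rho_j)$.

For two users, $\mathbb E\mu_j\mu'_j=0$. For one user, symmetry gives $\mathbb E[\mu_j\mid\theta_j]=\theta_j\mathbb E[\theta_j\mu_j]=\theta_j\mathbb E\mu_j^2$. So $\mathbb E\mu_j\mu'_j=O(\rho_j^2)$.

In both cases, with probability at least $1-\delta/2$,
$$\Big|\sum_j\mu_j\mu'_j\Big|\le C\Delta,\qquad|\langle a,\mu\rangle|+|\langle a,\mu'\rangle|\le C\sqrt\Delta,\qquad\sum_j(\mu_j^4+\mu_j'^4)\le C\Delta^2.\tag{B.2}$$
The first bound is Bernstein's inequality and the second is Hoeffding's. For the third, the triangle inequality bounds the $L^p$ norm of the sum by $Cp^2\|\rho\|_2^2$, and we apply Markov's inequality with $p=\Theta(\ell)$.

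The true laws have density at most $(5/4)^2<2$ relative to the reference laws. So (B.2) holds with probability at least $1-\delta$ under both $P_{\rm one}$ and $P_{\rm two}$.

**The ratio on this event.** By (B.2), all entries of $\mu,\mu',\mu''$ are $O(\sqrt\Delta)$, and the sum in (B.1) is $O(\Delta)$. The identity $\mu''_j-\mu_j-\mu'_j=-\mu_j\mu'_j\mu''_j$ gives $\|\mu''-\mu-\mu'\|=O(\Delta)$.

Each $y\in\{\mu,\mu',\mu''\}$ thus has $\langle a,y\rangle=O(\sqrt\Delta)$ and $\sum_ja_j^2y_j^2=O(\Delta)$. Therefore
$$\prod_j(1+\mathrm i\,a_jy_j)=\exp\big(\mathrm i\langle a,y\rangle+O(\Delta)\big)=1+\mathrm i\langle a,y\rangle+O(\Delta),$$
and $\Psi(y)=\varepsilon_0\langle a,y\rangle+O(\Delta)$. The linear terms in (B.1) cancel up to $O(\Delta)$.

None of the implied constants depends on $C_0$. For large $C_0$, the log ratio is therefore at most $\gamma$ in absolute value, outside an event of probability at most $\delta$ under either law. The two laws are $(\gamma,\delta)$-close. ∎

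### B.3 Proof of Lemma 5.3

We give two mechanisms. In each, a report equals $\theta$ with probability $s$ and is $\bot$ otherwise.

In the first, $s=\delta/2$, and the user decides once whether to send $\theta$ always or never. Both $P_{\rm one}$ and $P_{\rm two}$ give the all-blank stream probability at least $1-\delta$. So they are $(0,\delta)$-close.

In the second, $s=\sqrt\delta/k$, and the user decides afresh in each round. The pattern of blanks has the same law in both cases. Given a pattern with at most one nonblank report, the two laws agree. The other patterns have total probability at most $k^2s^2=\delta$.

Use the mechanism with the larger $s$, so that $s\ge\beta_\infty/3$. Set $\psi_w(\bot)=0$ and $\psi_w(\theta)=\sum_j\sqrt{\kappa_j}r_{w,j}\theta_j/(s\varepsilon_0)$. This has the required mean, and its second moment is at most $2\|\kappa\|_\infty/(s\varepsilon_0^2)$. ∎

## C Proof of Theorem 6.1

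Fix any $\theta$. Every nonblank report is at least as likely for a decoy as for a real user. A blank is more likely for a real user, by the factor $(1-s)/(1-2s)\le1+1/(3k)$. So any sequence $x$ of at most $k$ reports is at most $e^{1/3}<2$ times as likely for a real user as for a decoy. Writing $Q(x)$ for its probability for a decoy,
$$(1-b)\,Q(x)\le\Pr\nolimits_u[x]\le(1+b)\,Q(x).$$
Since $Q$ is a product measure,
$$\Big|\log\frac{P_{\rm one}}{P_{\rm two}}\Big|\le\log\frac{1+b}{(1-b)^2}\le4b=\gamma.$$

For the variance, set $\psi_w(\bot)=0$ and $\psi_w(j,\sigma)=\sigma\sqrt{\kappa_j}\,r_{w,j}/(bs\pi_j\varepsilon_0)$. Decoys contribute zero to the mean, and real users contribute $\sum_j\sqrt{\kappa_j}r_{w,j}a_{u,j}$. Index $j$ is sent with probability at most $2s\pi_j$, so
$$\mathbb E_u\psi_w^2\le\sum_{j:\,\kappa_j>0}\frac{2\kappa_jr_{w,j}^2}{b^2s\pi_j\varepsilon_0^2}\le\frac{Ck\|\kappa\|_1}{\gamma^2\varepsilon^2}.\qquad∎$$

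## D Proofs for Section 7

We use a weighted form of the fact that a perturbed identity matrix has high rank (compare [Alo09]).

**Lemma D.1.** *Let $W$ be an $m\times|U|$ matrix with $m\ge2$ and $WW^\top=\sigma^2I$. Suppose that*
$$W=v\mathbf 1^\top+R\,\mathrm{diag}(\sqrt\kappa)A+E,$$
*where the rows of $R$ and the columns of $A$ have length at most one, and $\|E\|_F^2\le m\sigma^2/64$. Then at least $\lfloor m/2\rfloor$ weights are at least $m\sigma^2/(8|U|)$.*

*Proof.* Sort the weights in decreasing order, padding with zeros, and put $h=\lfloor m/2\rfloor$. The term $v\mathbf 1^\top$ and the terms of the first $h-1$ weights form a matrix of rank at most $h$. Let $\Pi$ project onto the orthogonal complement of its column space.

The trace norm of $\Pi W$ is at least $m\sigma/2$. That of $\Pi E$ is at most $\sqrt m\|E\|_F\le m\sigma/8$. That of the remaining terms is at most $\|R\|_F\sqrt{\kappa_h}\|A\|_F\le\sqrt{m|U|\kappa_h}$. Hence $\kappa_h\ge9m\sigma^2/(64|U|)$. ∎

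### D.1 Proof of Theorem 7.1

By subadditivity and monotonicity, $\mathcal N(\mathbf 1_{m'})\le\lceil m'/m\rceil\,\mathcal N(\mathbf 1_m)$.

*Histograms.* Restrict to $m=\min\{D,\lfloor1/(64\alpha^2)\rfloor\}$ values and their indicators. Then $m\ge2$ and $m\ge cM$. The error matrix has $\|E\|_F^2\le\alpha^2m^2\le m/64$. Lemma D.1 with $\sigma=1$ gives the lower bound.

For the upper bound, standard basis vectors give an exact factorization with $\kappa=\mathbf 1_D$. Alternatively, take $D$ random sign vectors of dimension $d=O(\alpha^{-2}\log D)$ and normalize them. By Hoeffding's inequality, with positive probability all pairwise inner products are at most $\alpha$ in absolute value. Use these vectors as both the $r_w$ and the $a_u$, with $\kappa=\mathbf 1_d$.

*Means.* Here $m=d$, $\sigma^2=|U|=2^d$ and $\|E\|_F^2\le\alpha^2d\,2^d$. Lemma D.1 gives $\lfloor d/2\rfloor$ weights of size at least $d/8$. Conversely, take the $r_w$ to be standard basis vectors, $a_u=u/\sqrt d$ and $\kappa=d\,\mathbf 1_d$.

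*The value of $N(\mathbf 1_m)$.* Summing the coordinates of any decomposition gives $m\le\Lambda(\beta_2\sqrt m+\beta_\infty m)$. Constant vectors $\kappa',\kappa''$ attain equality. ∎

### D.2 Proof of Theorem 7.2

**Upper bound.** If $D\le\lceil1/\alpha\rceil$, use Theorem 7.1. Otherwise use a count-min sketch [CM05]. The seed selects $t=O(\log D)$ independent random maps from $U$ to $B=\lceil4/\alpha\rceil$ buckets. The $tB$ bucket indicators have an exact factorization with $\kappa=t\,\mathbf 1_{tB}$: the $r_w$ are basis vectors, and $a_u$ is the normalized indicator of the buckets of $u$.

Estimate all bucket masses to within $\alpha/2$ using Section 5 or Section 6. For each $u$, output the smallest estimate among its buckets. Each of these buckets has mass at least $p_u$. By Markov's inequality, each exceeds $p_u+\alpha/2$ with probability at most $1/2$, independently of the others. A union bound over $u$ finishes the proof.

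**Lower bound.** Restrict to $m$ values, where $m\le D$ is the largest integer with $m\sqrt{\log m}\le c_0/\alpha$ and $c_0$ is a small constant. For small $\alpha$ we have $m\ge2$ and $m\ge cM/\sqrt{\log D}$.

Let $p=\mathbf 1_m/m+160\alpha\,\xi$, where $\xi$ is a standard Gaussian vector in the zero-sum subspace. For small $c_0$, the vector $p$ is a distribution with probability at least $0.99$. Count any other outcome as a failure of the aggregator. In every round, the success probability averaged over $p$ and the seed is at least $0.66$. By the reverse Fatou lemma, some seed has average success probability at least $0.65$ in infinitely many rounds. Fix this seed and apply Lemma 4.1 to those rounds.

Take a zero-sum $y$ with $\|y\|\le16\alpha$ and $\|y\|_\infty>2\alpha$. The laws of $p$ and $p+y$ are within $0.05$ in total variation. So the average success probability on $p+y$ is at least $0.6$. No estimate is correct for both $p$ and $p+y$. When both are distributions, the two success probabilities therefore sum to at most one plus the distance between the report laws. Otherwise they sum to at most one. Passing to the limit and using (A.5),
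$$1.25\le1+\sqrt{en/2}\,\|g_y\|,\qquad\text{so}\qquad5\sqrt n\,\|g_y\|>1.$$
By homogeneity, every zero-sum $y$ satisfies
$$\|y\|_\infty\le\|y\|/8+10\alpha\sqrt n\,\|g_y\|.$$

Apply the Hahn–Banach theorem to each coordinate of $y$, as in A.4, and then apply Theorem 4.2. This factors the $m\times m$ identity matrix with weights $100\alpha^2\varepsilon^2n\,\kappa$, where $\kappa$ obeys the bounds of Theorem 4.2. Each row of the error matrix has length at most $1/8$. Lemma D.1 now gives
$$n\ge\frac{c\,N(\mathbf 1_m)}{\alpha^2\varepsilon^2}\quad(\delta>0),\qquad n\ge\frac{c\,km}{\gamma\alpha^2\varepsilon^2}\quad(\delta=0).\qquad∎$$
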